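# Identifiable but intractable: Sparse regression just beyond the compatibility condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficient algorithms for sparse regression are usually analyzed under the compatibility condition, that is, under the $\ell_1$ null space property. Less is needed for identifiability: the $\ell_q$ null space property with $q<1$ already guarantees stable, noise-blind recovery by a non-convex estimator. We show that efficient algorithms cannot exploit this weaker assumption, even when the signs of the coefficients are random. Unless Clique has fixed-parameter circuits, for every $C$ there is a constant $s$ such that no algorithm running in time $O(p^C)$ recovers an $s$-sparse vector of random signs from noiseless data. This holds for designs with the $\ell_q$ null space property of order $p^{0.49}$ for all $q\le 1-K/\log p$, where $K$ is a constant. Linear programming succeeds for $q\ge 1-1/\log p$, so the threshold lies at $1-q\asymp 1/\log p$. Our construction works over every field. It also shows that best subset selection, the nearest codeword problem and the minimum distance problem are W[1]-hard to approximate within $p^{1/2-\varepsilon}$ under randomized reductions.

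**Keywords:** Sparse Regression, Compatibility Condition, Null Space Property, Iteratively Reweighted Least Squares, Random Signs, Parameterized Inapproximability

## 1. Introduction

Sparse regression asks for a vector $\beta_*\in\mathbb R^p$ with at most $s$ nonzero entries, given a design matrix $X\in\mathbb R^{n\times p}$ and the data

$$y=X\beta_*+e. \tag{1}$$

Exhaustive search examines about $p^s$ supports. Faster methods need an assumption on $X$, and a long line of work has made this assumption weaker. Mayrink Verdun et al. (2024) proved that iteratively reweighted least squares (IRLS) for the square-root LASSO reaches the noise level at a global linear rate under the compatibility condition, which they regard as the weakest assumption in the literature. They use this condition in the form of the case $q=1$ of

$$\|v_S\|_q^q\le\rho\,\|v_{S^c}\|_q^q+\tau\,\|Xv\|_2^q\qquad\text{for all } v\in\mathbb R^p,\ |S|\le m, \tag{2}$$

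with $\rho=1/6$ and $\tau=7/6$. For $0<q\le1$ and $\rho<1$, we call (2) the *robust $\ell_q$ null space property* ($\ell_q$-NSP) of order $m$.

Statistically, $q=1$ is not special. If (2) holds for some $q$ and some $m\ge s$, then the estimator

$$\hat\beta\in\arg\min_\beta\ \|X\beta-y\|_2^q+\lambda\|\beta\|_q^q,\qquad 0<\lambda\le\rho/\tau, \tag{3}$$

satisfies $\|\hat\beta-\beta_*\|_q^q\le\frac{2(1+\rho)}{(1-\rho)\lambda}\|e\|_2^q$ without knowing the noise level (see Appendix C). The requirement on the kernel of $X$ becomes weaker as $q$ decreases (Gribonval and Nielsen, 2007).

This suggests two ways past the compatibility condition. The first is to run IRLS with $q<1$. This works well in experiments (Chartrand and Yin, 2008) and converges locally at a superlinear rate under the $\ell_q$-NSP (Daubechies et al., 2010), so one might hope that a good smoothing rule makes the convergence global. The second is to give up on worst-case signals. Known hard instances rely on cancellations between the true columns, and random signs should make such cancellations unlikely.

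**Our contribution:** Under a standard worst-case complexity assumption, **both approaches fail, even in combination**. Up to a window of width $O(1/\log p)$, **the compatibility condition is the only member of the family (2) that permits efficient recovery**. The obstruction appears at constant sparsity and without noise, for designs that identify every $p^{0.49}$-sparse vector. Informally, we prove the following.

**Theorem 1** *Fix $0<\gamma<1/2$. Consider model (1) with $e=0$, where $X$ has the $\ell_q$-NSP of order $p^\gamma\ge s$ with $\rho=1/6$.*

1. *If $1-q\le1/\log p$, then linear programming recovers $\beta_*$.*
2. *Assume that Clique has no fixed-parameter circuits. If $q<1$ is fixed, or if $(1-q)\log p\to\infty$, then for every $C$ there is a constant $s$ for which recovery in time $O(p^C)$ is impossible. This remains true when the nonzero coefficients are independent random signs and the algorithm may fail with probability $1/2$.*

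The proof rests on a reduction that produces a polynomial gap at constant sparsity. This reduction also has consequences for linear codes, which we state in Theorem 6.

## 2. Hiding a clique in a design matrix

Throughout, $r\ge3$ and $G$ is a graph on $[r]\times[N]$ with parts $\{i\}\times[N]$. A *word* is an element $w\in[N]^r$. It is a *clique* if the vertices $(i,w_i)$ are pairwise adjacent.

**Hypothesis 2** *For every $C$ there is an $r$ such that no Boolean circuits of size $O(N^C)$ decide whether $G$ has a clique.*

This is the non-uniform version of $\mathrm{W}[1]\ne\mathrm{FPT}$. It follows from the non-uniform Exponential Time Hypothesis by the reduction of Chen et al. (2006).

The usual way to encode Clique as a linear system uses one column per vertex or edge and requires the marginals to agree. This gives no large gap. Taking a marginal forgets information, so a few columns with alternating signs can imitate a missing edge. We replace marginals by hash maps that are almost injective on every small set.

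Fix an integer $\ell\ge2$ and put

$$D=160(\ell+2)r^3,\qquad M=N^\ell,\qquad m=\lfloor N^{\ell-1}/2\rfloor,\qquad k=r^2D^{r-1}. \tag{4}$$

**Lemma 3** *Let $N\ge2^{D+2}$. With probability at least $2/3$, independent uniformly random functions $h_1,\dots,h_D:[M]\times[N]\to[M]$ satisfy*

$$\sum_{t=1}^D|h_t(A)|\ge(D-\ell-2)|A|\qquad\text{for all } A\subset[M]\times[N],\ |A|\le2m. \tag{5}$$

We use these functions to hash a word $w$ from both ends. For a *seed vector* $f\in[D]^r$, set $P_0=Q_{r+1}=1$ and

$$P_j(w,f)=h_{f_j}\big(P_{j-1}(w,f),w_j\big),\qquad Q_j(w,f)=h_{f_j}\big(Q_{j+1}(w,f),w_j\big). \tag{6}$$

The prefix hash $P_j$ uses only the seeds $f_{\le j}$, and the suffix hash $Q_j$ uses only $f_{\ge j}$.

The matrix consists of $r$ *tracks*. Track $u$ reads a word letter by letter and checks that its $u$-th vertex is adjacent to all the others. A column records one step of this process: the letter $z$ claimed for position $u$, the hash $\alpha$ of the prefix, the current letter $x$, and the hash $\omega$ of the suffix.

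*Columns.* The columns are indexed by the tuples $c=(u,i,d\mid z,\alpha,x,\omega)$ with $u,i\in[r]$, $d\in[D]^{[r]\setminus\{i\}}$, $z,x\in[N]$ and $\alpha,\omega\in[M]$ that obey two rules:

- If $u=i$, then $z=x$. If $u\ne i$, then $(u,z)$ and $(i,x)$ are adjacent.
- If $i=1$, then $\alpha=1$. If $i=r$, then $\omega=1$.

We call $i$ the *level* of $c$ and $(u,i,d)$ its *group*. There are $k$ groups. We write $d^t\in[D]^r$ for the seed vector obtained by inserting $t$ into the missing position of $d$.

*Rows.* For every $f\in[D]^r$ there are three kinds of rows:

- link rows $\mathsf L(u,j,f\mid z,\alpha,\omega)$, with $u\in[r]$, $j\in[r-1]$, $z\in[N]$ and $\alpha,\omega\in[M]$;
- comparison rows $\mathsf C(u,f\mid\alpha)$, with $u\in[r-1]$ and $\alpha\in[M]$;
- one anchor row $\mathsf A(f)$.

We identify rows with standard basis vectors, and read a symbol as zero when one of its indices is out of range. Column $c$ of the matrix $X_G$ is

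$$\begin{aligned}
&\sum_{t=1}^D\Big[\mathsf L\big(u,i,d^t\mid z,h_t(\alpha,x),\omega\big)-\mathsf L\big(u,i-1,d^t\mid z,\alpha,h_t(\omega,x)\big)\Big]\\
&\quad+\mathbf 1_{i=r}\sum_{t=1}^D\Big[\mathsf C\big(u,d^t\mid h_t(\alpha,x)\big)-\mathsf C\big(u-1,d^t\mid h_t(\alpha,x)\big)+\mathbf 1_{u=r}\,\mathsf A(d^t)\Big].
\end{aligned} \tag{7}$$

The data vector is $y_0=\sum_f\mathsf A(f)$. The entries of $X_G$ lie in $\{0,\pm1\}$, every column has at most $3D$ nonzero entries, and the dimensions satisfy

$$n\le kDN^{2\ell+1},\qquad p\le kN^{2\ell+2}. \tag{8}$$

**Lemma 4** *Let $w$ be a clique. Let $S_w$ contain, from each group $(u,i,d)$, the column with $(z,\alpha,x,\omega)=(w_u,P_{i-1}(w,d),w_i,Q_{i+1}(w,d))$. Then $|S_w|=k$ and $X_G\mathbf 1_{S_w}=y_0$.*

Both lemmas are proved in Appendix A. The key feature of (7) is that a group at level $i$ is not indexed by the seed in position $i$. The columns used in that group must therefore work for all $D$ values of this seed, in both directions. For most of these values, (5) prevents them from cancelling each other. This gives the following estimate, proved in Appendix B. Over a finite field, $\|\cdot\|_1$ denotes the Hamming weight.

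**Theorem 5** *Assume (5), and work over $\mathbb R$ or a finite field. If $G$ has at most one clique, then every $m$-sparse vector $v$ satisfies*

$$\|v\|_1\le\frac{D}{26r^3}\|v\|_1\le\|X_Gv\|_1\le3D\|v\|_1. \tag{9}$$

*If $G$ has no clique, then (9) still holds after the anchor rows are deleted.*

The sparsity $k$ does not depend on $N$, whereas $m$ is almost $\sqrt p$ when $\ell$ is large.

## 3. Related works

**Recovery under null space properties.** The compatibility condition is studied by van de Geer and Bühlmann (2009), and Petersen and Jung (2021) relate it to the robust $\ell_1$-NSP. Global rates for IRLS under this assumption are due to Kümmerle et al. (2021) and Mayrink Verdun et al. (2024). For $q<1$, the rates of Daubechies et al. (2010) and Peng et al. (2022) are local. Berinde et al. (2008) showed that lossless expanders satisfy an $\ell_1$ isometry like (9) with distortion close to one, and that basis pursuit succeeds for these matrices. By our result, a large constant distortion does not suffice for any efficient algorithm.

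**Hardness of sparse regression.** Sparse approximation and $\ell_q$ minimization are NP-hard (Natarajan, 1995; Ge et al., 2011). Foster et al. (2015) exclude a sparsity blow-up of $2^{\log^{1-\delta}p}$ unless NP has randomized quasi-polynomial algorithms, and a blow-up of $p^{\Omega(1)}$ under a projection games conjecture. Zhang et al. (2014) and Lin et al. (2026) give conditional lower bounds in terms of restricted eigenvalues and condition numbers. In these results the sparsity grows with the input, and the design is not promised to have a null space property of order far above the sparsity. For estimators with dense output, Kelner et al. (2024) give low-degree evidence of a quadratic gap in sample size.

**Random signals.** Models with random supports and signs are classical for incoherent designs (Candès and Plan, 2009). Chandrasekaran et al. (2025) showed that a uniformly random support makes prediction tractable for essentially every design. They conclude that hard signals must be coupled to the design. For exact recovery, we show that a coupling through the support alone is enough.

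**Parameterized coding problems.** Bhattacharyya et al. (2021) and Bennett et al. (2023) proved that the nearest codeword and minimum distance problems are W[1]-hard to approximate within every constant factor. Dumer et al. (2003) proved hardness of decoding at radii above half the minimum distance. We are not aware of earlier W[1]-hardness results for polynomial factors, or for radii polynomially smaller than the distance. A related gap, for small non-expanding sets planted in random graphs, appears as an average-case assumption in Applebaum et al. (2010).

**Techniques.** The chains (6) follow Merkle (1989) and Damgård (1989). Indexing groups by the random strings of a verification protocol is familiar from Karthik C. S. et al. (2019). The weighted collision count in Appendix B is that of Berinde et al. (2008). Lemma 8 is a standard compressibility argument in the spirit of Chartrand and Staneva (2008). Lemma 12 is a form of the isolation method of Valiant and Vazirani (1986), and the covering step in Appendix D follows the advice argument of Ko (1983). What we add is the two-sided hashing in (7), its analysis, and the passage to random signs.

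## 4. Hardness with adversarial signs

We first let the signal be chosen together with the design. No non-uniformity is needed in this case.

**Theorem 6** *Fix $0<\gamma<1/2$, and work over $\mathbb R$ or a fixed finite field. Consider inputs with $X\in\{0,\pm1\}^{n\times p}$, $y\in\{0,1\}^n$, $n\le p$ and $2s\le p^\gamma$. Suppose that one of the following problems has a randomized algorithm with running time $F(s)p^{O(1)}$, for a computable function $F$.*

1. *Find the $s$-sparse solution of $X\beta=y$, given that it exists and that any $p^\gamma$ columns of $X$ are linearly independent.*
2. *Decide whether $X\beta=y$ has an $s$-sparse solution or no $p^\gamma$-sparse solution.*
3. *Decide whether $\ker X$ contains a nonzero $s$-sparse vector or no nonzero $p^\gamma$-sparse vector.*

*Then Clique has a randomized fixed-parameter algorithm.*

The proof is in Appendix D. Over a finite field, these are bounded distance decoding, the nearest codeword problem and the minimum distance problem. Over $\mathbb R$, the second problem is best subset selection.

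## 5. From the $\ell_1$ isometry to the null space property

Our hard designs satisfy much more than linear independence of small sets of columns.

**Definition 7** *A matrix $X\in\{0,\pm1\}^{n\times p}$ with $n\le p$ is* $(\gamma,K)$-regular *if*

1. *$\|v\|_1\le\|Xv\|_1\le K\|v\|_1$ for every $2p^\gamma$-sparse $v$, and*
2. *$X$ has the $\ell_q$-NSP of order $p^\gamma$ with $\rho=\frac16$ and $\tau=\frac76\sqrt p$, for every $0<q\le1-K/\log p$.*

Multiplying $X$ by $p^{1/(2q)}$ turns these constants into the values $1/6$ and $7/6$ of Mayrink Verdun et al. (2024). The second property follows from an $\ell_1$ isometry of somewhat higher order, by the next lemma, proved in Appendix C.

**Lemma 8** *Let $n\le p$ and $B\ge1$. Suppose that $\|Xv\|_1\le B\|v\|_1$ for all $v$, and that $\|Xv\|_1\ge\|v\|_1$ for all $m$-sparse $v$. If $0<q<1$, $m_0\le\min\{m,\sqrt p\}$ and $B(m_0/m)^{1-q}\le1/7$, then $X$ has the $\ell_q$-NSP of order $m_0$ with $\rho=\frac16$ and $\tau=\frac76\sqrt p$.*

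The factor $(m_0/m)^{1-q}$ explains the threshold. When $m/m_0$ is a power of $p$, it absorbs any constant $B$ as soon as $(1-q)\log p$ is large. At $q=1$ it has no effect.

## 6. Hardness with random signs

We can now state our main theorem, whose proof is in Appendix D.

**Theorem 9** *Assume Hypothesis 2. For every $0<\gamma<1/2$ and every $C$, there are constants $s$ and $K$ such that no randomized algorithm with running time $O(p^C)$ has the following guarantee for all large $p$.*

*For every $(\gamma,K)$-regular $X$ and every $S\subset[p]$ of size $s$, if $\beta_*$ has independent uniform signs on $S$ and vanishes elsewhere, then on input $(X,X\beta_*)$ the algorithm returns $\hat\beta$ with*

$$\mathbb P\big(\|\hat\beta-\beta_*\|_\infty<\tfrac12\big)\ge\tfrac12.$$

Theorem 1 follows. For its first part, Hölder's inequality shows that every $v\in\ker X$ and every $|S|\le p^\gamma$ satisfy

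$$\|v_S\|_1^q\le\|v_S\|_q^q\le\tfrac16\|v_{S^c}\|_q^q\le\tfrac16p^{1-q}\|v_{S^c}\|_1^q\le\tfrac12\|v_{S^c}\|_1^q.$$

Hence basis pursuit recovers $\beta_*$ (Foucart and Rauhut, 2013, Theorem 4.5). For the second part, $q\le1-K/\log p$ holds for all large $p$, so $(\gamma,K)$-regular designs satisfy the assumption.

In particular, under Hypothesis 2, no smoothing rule, restart scheme or initialization turns IRLS with fixed $q<1$ into a polynomial-time recovery method under the $\ell_q$-NSP alone.

**Remark 10** *The result covers prediction by sparse estimators. Suppose that $\hat\beta$ is $p^\gamma$-sparse and $\|X(\hat\beta-\beta_*)\|_2<1/(2\sqrt p)$. Then the first property in Definition 7 gives $\|\hat\beta-\beta_*\|_1<1/2$. We make no claim about prediction by dense estimators.*

**Remark 11** *The proof also applies to independent coefficients drawn from any fixed distribution on finitely many nonzero integers. One replaces $2^k$ by $\eta^{-k}$, where $\eta$ is the mass of an atom. It likewise applies to any fixed number $T$ of tasks with a common support and independent signs, with $2^{Tk}$ in place of $2^k$. The argument needs an atom, so it says nothing about continuous distributions.*

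## 7. Conclusion

Within the family of $\ell_q$ null space properties, the compatibility condition marks the limit of efficient recovery, and random signs do not move this limit. The evidence comes from a worst-case assumption, through a reduction with a polynomial gap at constant sparsity.

Our bounds leave quantitative room. The sparsity is $r^{O(r)}$ for adversarial signs and exponentially larger for random signs, so we do not show that exhaustive search is optimal. We also do not know whether $\gamma$ can approach $1$, or whether Theorem 9 holds under a uniform hypothesis.

## Appendix A. Proofs of Lemmas 3 and 4

**Proof of Lemma 3:** Fix a set $A$ of size $j\le2m$ and reveal the $Dj$ values $h_t(\pi)$, $\pi\in A$, one at a time. Call a value a *repeat* if the same function has already taken it. The number of repeats is $Dj-\sum_t|h_t(A)|$.

Given the past, each value is a repeat with probability at most $2m/M\le1/N$. Hence $(\ell+2)j$ or more repeats occur with probability at most $2^{Dj}N^{-(\ell+2)j}$. There are at most $N^{(\ell+1)j}$ sets of size $j$. So (5) fails with probability at most $\sum_{j\ge1}(2^D/N)^j\le1/3$. □

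**Proof of Lemma 4:** Neither $P_{i-1}$ nor $Q_{i+1}$ uses the missing seed, and $w$ is a clique. So the chosen tuples are columns.

Fix $(u,j,f)$. The link rows with these indices meet only two groups of track $u$: the group at level $j$ obtained by deleting $f_j$, and the group at level $j+1$ obtained by deleting $f_{j+1}$. By (6), the two chosen columns contribute $+1$ and $-1$ to the same row

$$\mathsf L\big(u,j,f\mid w_u,P_j(w,f),Q_{j+1}(w,f)\big).$$

Similarly, tracks $u$ and $u+1$ contribute $+1$ and $-1$ to $\mathsf C(u,f\mid P_r(w,f))$. Each anchor row receives a single $+1$. □

## Appendix B. Proof of Theorem 5

**Proof:** Over a finite field, put $|\xi|=1$ for $\xi\ne0$ and $|0|=0$. We only use symmetry and the triangle inequality for $|\cdot|$, so both cases can be treated together. The first inequality in (9) follows from (4). The last one holds for all $v$, since each column has at most $3D$ nonzero entries.

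Fix an $m$-sparse $v$. The proof of the middle inequality has four steps:

1. Restrict to a random submatrix in which every hash uses a single seed.
2. Discard the few columns that are affected by collisions.
3. Organize the remaining columns into paths that read words.
4. Compare the words read by different tracks.

**Part I: A random submatrix.** Draw $a,b\in[D]^r$ independently and uniformly. For all tracks and levels, *select*

- the columns in the groups $(u,i,(a_{<i},b_{>i}))$;
- the link rows $\mathsf L(u,j,f\mid\cdot)$ with $f=(a_{\le j},b_{>j})$;
- the comparison rows and the anchor row with $f=a$.

Deleting position $j$ from $(a_{\le j},b_{>j})$ gives the selected group at level $j$, and deleting position $j+1$ gives the selected group at level $j+1$. Deleting position $r$ from $a$ gives the selected group at level $r$. Thus selected rows meet only selected columns.

Let $Y$ be the selected submatrix. Each column of $Y$ has at most three nonzero entries. A column at level $i$ enters its forward link row, or its comparison rows, through $h_{a_i}(\alpha,x)$. It enters its backward link row through $h_{b_i}(\omega,x)$. Whether this column is selected is independent of $(a_i,b_i)$.

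Let $\tilde v$ be the restriction of $v$ to the selected columns. A column is selected with probability $D^{1-r}$ and a row with probability $D^{-r}$. Therefore

$$\mathbb E\|\tilde v\|_1=D^{1-r}\|v\|_1,\qquad\mathbb E\|Y\tilde v\|_1=D^{-r}\|X_Gv\|_1. \tag{10}$$

**Part II: Discarding collisions.** Give each pair $\pi\in[M]\times[N]$ the weight

$$\mu(\pi)=\sum_{c:\,(\alpha,x)=\pi}|v_c|+\sum_{c:\,(\omega,x)=\pi}|v_c|,$$

where the sums run over all columns of $X_G$. The total weight is $2\|v\|_1$, and at most $2m$ pairs have positive weight. List these pairs as $\pi_1,\pi_2,\dots$ in order of non-increasing weight. The list does not depend on $(a,b)$.

Call $\pi_j$ *$t$-first* if no earlier pair in the list has the same image under $h_t$. Then $h_t$ is injective on the $t$-first pairs. Let $\nu_j$ be the number of seeds $t$ for which $\pi_j$ is not $t$-first. By (5), every initial segment of the list satisfies

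$$\sum_{j\le J}\nu_j=DJ-\sum_t|h_t(\{\pi_1,\dots,\pi_J\})|\le(\ell+2)J.$$

The weights are non-increasing, so summation by parts gives $\sum_j\nu_j\mu(\pi_j)\le2(\ell+2)\|v\|_1$.

Call a selected column at level $i$ *good* if $v_c\ne0$, the pair $(\alpha,x)$ is $a_i$-first, and the pair $(\omega,x)$ is $b_i$-first. Let $g$ equal $\tilde v$ on the good columns and vanish elsewhere. Conditionally on a column being selected, $a_i$ and $b_i$ are uniform. A union bound over its two pairs yields

$$\mathbb E\|\tilde v-g\|_1\le D^{1-r}\sum_j\frac{\nu_j}{D}\,\mu(\pi_j)\le2(\ell+2)D^{-r}\|v\|_1. \tag{11}$$

**Part III: Paths.** Now fix $(a,b)$ and write $\varepsilon=\|Yg\|_1$.

Each link row of $Y$ contains at most one good column with entry $+1$. Indeed, the row determines the group of such a column together with $z$, $\omega$ and $h_{a_i}(\alpha,x)$. Since $(\alpha,x)$ is $a_i$-first, it is determined as well. The same argument with $h_{b_i}$ shows that the row contains at most one good column with entry $-1$.

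Join two good columns when they share a link row of $Y$. This partitions the good columns into paths. Each path runs through consecutive levels of one track, and different paths meet disjoint sets of link rows. Call a path *complete* if it has $r$ columns.

The entries of $g$ on neighboring columns differ by the entry of $Yg$ in their common row. An incomplete path also meets a link row that contains only one good column, namely one of its ends. In that row, $Yg$ equals the entry of this column up to sign.

Define $\bar g$ to be constant on each complete path, equal to the entry of $g$ at level $r$, and zero elsewhere. By telescoping, each entry of $g-\bar g$ on a path is bounded by the sum of $|Yg|$ over the link rows that the path meets. Hence

$$\|g-\bar g\|_1\le r\varepsilon,\qquad\|Y\bar g\|_1\le\varepsilon+3r\varepsilon\le4r\varepsilon. \tag{12}$$

**Part IV: Comparing the tracks.** The letters $x$ along a complete path in track $u$ form a word $w$. The value $z$ is constant along the path, and the rule at level $u$ gives $z=w_u$. So $(u,w_u)$ is adjacent to all other vertices of $w$. The link rows and the rules at levels $1$ and $r$ force $\alpha=P_{i-1}(w,a)$ and $\omega=Q_{i+1}(w,b)$ at level $i$. Thus the path is determined by $u$ and $w$.

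Let $\mathcal W$ be the set of words read by complete paths in any track. The map $w\mapsto P_r(w,a)$ is injective on $\mathcal W$. To see this, note that $(P_{i-1}(w,a),w_i)$ is $a_i$-first for every $w\in\mathcal W$. It is therefore determined by $P_i(w,a)$, and downward induction on $i$ recovers $w$.

Let $W_u(w)$ be the value of $\bar g$ on the complete path of track $u$ that reads $w$, or zero if there is no such path. By injectivity, the entry of $Y\bar g$ in the row $\mathsf C(u,a\mid P_r(w,a))$ is $W_u(w)-W_{u+1}(w)$. Its entry in the anchor row is $\sum_wW_r(w)$. With $\Delta(w)=\sum_{u<r}|W_u(w)-W_{u+1}(w)|$, the bound (12) gives

$$\sum_{w\in\mathcal W}\Delta(w)+\Big|\sum_{w\in\mathcal W}W_r(w)\Big|\le4r\varepsilon. \tag{13}$$

If $w$ is not a clique, some track cannot read it. Then $W_u(w)=0$ for some $u$, and so $|W_r(w)|\le\Delta(w)$. At most one word $w^*\in\mathcal W$ is a clique, and it satisfies

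$$|W_r(w^*)|\le\Big|\sum_wW_r(w)\Big|+\sum_{w\ne w^*}\Delta(w)\le4r\varepsilon.$$

It follows that $\sum_w|W_r(w)|\le8r\varepsilon$. Since $|W_u(w)|\le|W_r(w)|+\Delta(w)$, we get $\sum_w|W_u(w)|\le12r\varepsilon$ for every $u$. There are $r$ tracks and each complete path has $r$ columns, so $\|\bar g\|_1\le12r^3\varepsilon$. By (12), $\|g\|_1\le13r^3\varepsilon$.

**Combining the estimates.** We have $\varepsilon\le\|Y\tilde v\|_1+3\|\tilde v-g\|_1$. So for every $(a,b)$,

$$\|\tilde v\|_1\le13r^3\|Y\tilde v\|_1+40r^3\|\tilde v-g\|_1.$$

Taking expectations, inserting (10) and (11), and multiplying by $D^r$ gives

$$D\|v\|_1\le13r^3\|X_Gv\|_1+80(\ell+2)r^3\|v\|_1.$$

By (4), the last term equals $\frac D2\|v\|_1$. This proves (9).

The anchor row was needed only to bound $|W_r(w^*)|$. If there is no clique, the same proof applies with all anchor rows deleted. □

## Appendix C. Proofs concerning the null space property

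**Proof of Lemma 8:** Let $T$ index the $m$ largest entries of $v$ in absolute value. Every other entry is at most $m^{-1/q}\|v\|_q$ in absolute value, so $\|v_{T^c}\|_1\le m^{1-1/q}\|v\|_q$. For $|S|\le m_0$, this gives

$$\|v_S\|_1\le\|v_T\|_1\le\|Xv_T\|_1\le\sqrt p\,\|Xv\|_2+Bm^{1-1/q}\|v\|_q.$$

By Hölder's inequality and the subadditivity of $t\mapsto t^q$,

$$\|v_S\|_q^q\le m_0^{1-q}\|v_S\|_1^q\le m_0^{1-q}p^{q/2}\|Xv\|_2^q+B^q(m_0/m)^{1-q}\|v\|_q^q\le\sqrt p\,\|Xv\|_2^q+\tfrac17\|v\|_q^q.$$

Splitting $\|v\|_q^q$ over $S$ and $S^c$ and rearranging proves the claim. □

**Proof of the error bound for (3):** We repeat the standard argument for $q=1$. Let $v=\hat\beta-\beta_*$, let $S$ be the support of $\beta_*$, and put $R=\|Xv\|_2^q+\lambda\|v_{S^c}\|_q^q$. The optimality of $\hat\beta$ and subadditivity give $R\le2\|e\|_2^q+\lambda\|v_S\|_q^q$. By (2) and $\lambda\tau\le\rho$, we have $\lambda\|v_S\|_q^q\le\rho R$. Hence $R\le2\|e\|_2^q/(1-\rho)$, and $\lambda\|v\|_q^q\le(1+\rho)R$ gives the bound. □

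## Appendix D. Proofs for Sections 4 and 6

Call $G$ *padded* if it has at least $N^2/4$ edges between its first two parts. Call it *admissible* if it is padded and has exactly one clique.

Any graph with parts of size $N/2$ can be padded. Add $N/2$ new vertices to each part, and join all new vertices of the first part to all new vertices of the second. Since $r\ge3$, this creates no cliques.

**Lemma 12** *There is a randomized polynomial-time map from graphs with parts of size $N/2$ to padded graphs with parts of size $N$ that creates no new cliques. If the input has a clique, the output is admissible with probability at least $(8\lceil\log_2N\rceil)^{-r}$.*

**Proof:** Process the parts in order. For each part, draw $j$ uniformly from $\{1,\dots,\lceil\log_2N\rceil\}$, keep each vertex independently with probability $2^{-j}$, and delete all edges at the other vertices. Pad the resulting graph.

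Suppose that, just before a part is processed, exactly $\nu\ge1$ of its vertices lie in cliques. With probability $1/\lceil\log_2N\rceil$ we have $2\nu\le2^j<4\nu$. In that case exactly one of these vertices is kept with probability at least $\nu2^{-j}(1-\nu2^{-j})\ge1/8$. If this happens in every part, exactly one clique remains. □

Given $\gamma$, put $\theta=\frac12(\frac12-\gamma)$ and fix $\ell$ such that $\frac{\ell-1}{2\ell+2}>\gamma+\theta$. This choice does not depend on $r$.

**Lemma 13** *Fix $r$ and $L$, assume (5), and let $N$ be large enough in terms of $\gamma$, $r$ and $L$. Let $X$ be the block-diagonal matrix with blocks $X_{G_1},\dots,X_{G_L}$, where the $G_j$ are padded. Then its dimensions satisfy $n\le p$ and*

$$\tfrac14N^{2\ell+2}\le p\le LkN^{2\ell+2},\qquad 4Lk\le2p^\gamma\le p^{\gamma+\theta}\le m.$$

*If the $G_j$ are admissible, then $X$ is $(\gamma,K)$-regular with $K=\max\{3D,\theta^{-1}\log(21D)\}$.*

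**Proof:** In a padded graph, each group $(1,2,d)$ has at least $N^2M^2/4$ columns. Together with (8) and the choice of $\ell$, this gives all the inequalities between the dimensions for large $N$.

For admissible graphs, (9) holds for each block, and hence for $X$. This is the first property in Definition 7. If $1-q\ge K/\log p$, then

$$3D\,(p^\gamma/m)^{1-q}\le3D\exp(-\theta K)\le1/7.$$

Lemma 8 with $B=3D$ and $m_0=p^\gamma$ gives the second property. □

**Proof of Theorem 6:** By adding isolated vertices, we may assume that $N$ is a power of two and is large enough for Lemmas 3 and 13 with $L=1$. Take $s=k$, which depends only on $r$ and $\gamma$. The hash functions and $X_G$ can be generated in time $F'(r)N^{O(\ell)}$ for a computable $F'$. We stop the assumed algorithm whenever it exceeds its time bound.

For problem 1, apply Lemma 12 and draw the hash functions. Suppose the resulting graph is admissible and (5) holds. Then $(X_G,y_0)$ satisfies the promise, by Lemma 4 and Theorem 5. Its solution is $\mathbf 1_{S_w}$, from which we read off the clique $w$ and verify it. So $O((8\lceil\log_2N\rceil)^r)$ repetitions suffice. This number is at most $N$ times a function of $r$.

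For problems 2 and 3, pad the graph and draw the hash functions. For problem 2, use $(X_G,y_0)$. For problem 3, use $X_G$ without its anchor rows. If there is a clique, Lemma 4 shows that both are positive instances. If there is none, then with probability at least $2/3$ the second matrix has no nonzero $m$-sparse kernel vector, by Theorem 5. In that case $X_G\beta=y_0$ has no $m$-sparse solution either, since $y_0$ is nonzero and supported on the anchor rows. A constant number of repetitions decides Clique. □

**Proof of Theorem 9:** Suppose the statement fails for some $\gamma$ and $C$. Then an algorithm with the stated guarantee exists for every $s$ and $K$. Fix $r\ge3$, set

$$L=2^{k+2},\qquad s=Lk,$$

take $K$ from Lemma 13, and let $\mathcal A$ be the corresponding algorithm. For large $N$, fix hash functions that satisfy (5). Below, implied constants may depend on $r$, while the exponents $C_1,C_2,C_3$ depend only on $\gamma$ and $C$.

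**Part I: Hiding one all-plus block.** Let $\mathcal V$ be any nonempty set of admissible graphs. Draw $G_1,\dots,G_L$ independently and uniformly from $\mathcal V$, and form the matrix $X$ of Lemma 13. Let $S$ be the union of the $L$ supports from Lemma 4. Each support has one column per group, so the signs on it form a vector $\sigma_j\in\{\pm1\}^k$.

In the first experiment, $\sigma_1,\dots,\sigma_L$ are independent and uniform. Since $X$ is $(\gamma,K)$-regular, $\mathcal A$ succeeds with probability at least $1/2$.

In the second experiment, we also draw a uniform index $J\in[L]$ and reset $\sigma_J$ to $(1,\dots,1)$. Let $Z$ be the number of indices $j$ with $\sigma_j=(1,\dots,1)$. The likelihood ratio of the graphs and signs, relative to the first experiment, is $2^kZ/L$. In the first experiment, $Z$ is binomial with parameters $L$ and $2^{-k}$. The total variation distance between the experiments is therefore

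$$\frac12\,\mathbb E\Big|\frac{2^kZ}{L}-1\Big|\le\frac12\sqrt{\frac{2^k}{L}}=\frac14.$$

So $\mathcal A$ succeeds with probability at least $1/4$ in the second experiment.

**Part II: Fixing the other blocks.** In the second experiment, the data in block $J$ equal $y_0$ by Lemma 4. They can be written down without knowing the clique of $G_J$. Moreover, $G_J$ is uniform on $\mathcal V$ and independent of $J$, of the other blocks and their signs, and of the coins of $\mathcal A$.

By averaging, we can fix everything except $G_J$ so that $\mathcal A$ succeeds for at least a quarter of the graphs in $\mathcal V$. We hardwire the hash functions, $J$, the coins, and the matrices and data of the other blocks. On input $G$, we insert $(X_G,y_0)$ as block $J$, run $\mathcal A$, round its output, and read a word from the columns chosen in that block. Since $p=O(N^{2\ell+2})$, this is a circuit of size $O(N^{C_1})$. It finds the clique for at least a quarter of $\mathcal V$.

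**Part III: Covering all graphs.** Start with $\mathcal V$ equal to the set of all admissible graphs, which has at most $2^{r^2N^2}$ elements. Apply Part II, remove the graphs that are solved, and repeat. After $O(N^2)$ rounds nothing is left. Running all these circuits and checking their outputs gives a circuit of size $O(N^{C_2})$ that finds the clique of every admissible graph.

Finally, take an arbitrary graph with parts of size $N/2$. Apply Lemma 12 independently $N^3$ times, run the circuit on each output, and accept if it finds a clique. A graph without a clique is never accepted. A graph with a clique is rejected with probability at most

$$\exp\big(-N^3(8\lceil\log_2N\rceil)^{-r}\big)<2^{-r^2N^2}$$

for large $N$. So one choice of the random bits works for all inputs.

We have obtained circuits of size $O(N^{C_3})$ for Clique, with $C_3$ independent of $r$. This contradicts Hypothesis 2. □
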